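# WASSERSTEIN DISTRIBUTIONALLY ROBUST OPTIMIZATION: AN ENSEMBLE-SIZE THRESHOLD FOR GRADIENT-BASED PLAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wasserstein distributionally robust optimization (DRO) with a non-convex loss can be written as a game between a mixture of models, a worst-case distribution and a Lagrange multiplier. We ask what gradient evaluations alone can achieve in this game when the attack is run to a fixed tolerance $\mu_1$ and the models are trained to an arbitrarily small tolerance $\mu_0$. The answer depends on the number $s$ of models in the mixture. For every radius and every smooth loss that is $G$-Lipschitz in the data, we give an algorithm that finds a stationary point of the game with $s=O(G^2/\mu_1^2)$, using $O(\mu_0^{-2})$ gradients per sample. This is the optimal rate of non-robust training. The hidden factor is exponential in the squared ratio of the radius to $\mu_1$, but does not depend on the dimension. If $s$ is smaller by a constant factor, every algorithm needs $\exp(\Omega(\mu_0^{-1/5}))$ gradients, even in polynomial dimension. In particular, randomizing the model gives an exponential speed-up for robust training.

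## 1 INTRODUCTION

Wasserstein DRO protects a model against all distributions within a given transport distance of the data. For non-convex losses, Anonymous (n.d.) proposed to learn a stochastic model, that is, a distribution $\pi$ over parameters, by solving

$$\min_{\pi}\ \sup_{Q:\,W(Q,P_n)\le r} R_Q(\pi). \tag{1}$$

They treat (1) as a game between a $\pi$-player, a $Q$-player and a $\lambda$-player who prices the transport constraint. Their guarantee holds at every radius, but it needs two global operations: sampling a non-log-concave Gibbs measure and maximizing a non-concave function. They leave two problems open. One is to justify a $Q$-player that only runs gradient ascent. The other is to design a gradient-based $\pi$-player. They also note that a large mixture is inconvenient, and suggest a heuristic for replacing it by one model.

Existing gradient methods cover special cases. Sinha et al. (2018) take a multiplier so large that the inner problem is strongly concave, which corresponds to a small radius. Cheng et al. (2025) assume strong concavity, a Polyak–Łojasiewicz inequality or interaction dominance. Ostrovskii et al. (2021) use a maximization domain that shrinks with the accuracy. Other work changes the solution concept, to a greedy adversary (Mangoubi & Vishnoi, 2021) or to correlated play (Cai et al., 2024).

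For general smooth games, the known results on pure stationary points are negative. Finding one is PPAD-hard (Daskalakis et al., 2021; Bernasconi & Castiglioni, 2026) and takes exponentially many queries (Bernasconi et al., 2026). The query bound holds both players to an inverse-polynomial tolerance, and it does not address mixtures.

Robust training does not treat the players alike: the attack is run for a few steps, while the model is trained to convergence. We therefore keep the two tolerances separate. Our contributions are as follows.

- **An algorithm at the non-robust rate (Theorem 1).** For any smooth loss, radius and attack tolerance $\mu_1$, a deterministic gradient method finds a stationary triple with $\lceil 5G^2/\mu_1^2\rceil$ models. It uses $O(\mu_0^{-2})$ gradients per sample in every dimension, with no global oracle and no convexity or concavity. This answers both open problems at the level of stationarity.
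- **A matching bound on the ensemble size (Theorem 2).** With at most $cG^2/\mu_1^2$ models, every randomized algorithm needs $\exp(\Omega(\mu_0^{-1/5}))$ queries. This holds although the attack tolerance is a constant and $Q$ may be any distribution.
- **No efficient derandomization.** Consequently, no procedure with polynomially many queries can turn a stationary mixture into a stationary single model, even if it may relax the attack tolerance to a small absolute constant.

Several ingredients are borrowed. The inner loop of our algorithm minimizes a version of the penalized risk of Sinha et al. (2018), and we thin ensembles by Maurey's sampling argument (Pisier, 1981). The lower bound hides a chain of random directions, as in Woodworth & Srebro (2016) and Carmon et al. (2020). It is built on the classical game of naming the larger number, a version of which underlies the oracle bounds of Hazan & Koren (2016). Our contribution is the recursion that keeps the two tolerances apart, and a smooth game in which only a large mixture can end the race early.

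Section 2 sets up the problem. Section 3 presents the game, the algorithm and the lower bound, and Section 4 concludes. The paper is theoretical, and the proofs are in the appendix.

## 2 PROBLEM SETUP

Let $\Omega\subseteq\mathbb R^d$ and $\mathcal Z\subseteq\mathbb R^m$ be closed convex sets, and let $|\cdot|$ be the Euclidean norm. The sample $z_1,\dots,z_n\in\mathcal Z$ has empirical distribution $P_n$. For a loss $l:\Omega\times\mathcal Z\to\mathbb R_+$, write

$$R_Q(\omega)=\mathbb E_{z\sim Q}\,l(\omega,z),\qquad l(\pi,z)=\mathbb E_{\omega\sim\pi}\,l(\omega,z),\qquad R_Q(\pi)=\mathbb E_{z\sim Q}\,l(\pi,z).$$

The *size* of a stochastic model $\pi$ is its number of atoms. In (1), $W$ is the $p$-Wasserstein distance for some $p\in[1,\infty)$, and $r>0$. Set $\rho=r$ if $p\ge2$. If $p<2$, assume that $\mathcal Z$ is bounded and set $\rho^2=r^p\,\mathrm{diam}(\mathcal Z)^{2-p}$.

**Assumption 1.** The gradient $\nabla l$ is $L$-Lipschitz on $\Omega\times\mathcal Z$, and $|\nabla_z l|\le G$. We are given a model $\omega_0$ with $\sup_{W(Q,P_n)\le r}R_Q(\omega_0)\le M$.

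A *query* returns $l$ and $\nabla l$ at one point of $\Omega\times\mathcal Z$. Algorithms have no other access to the loss.

## 3 THE GAME WITH GRADIENT-BASED PLAYERS

We first define the stationary points of the three-player game. We then show how to find one with a large enough ensemble, and finally that smaller ensembles are exponentially harder to find.

### 3.1 GAME FORMULATION

The $Q$-player chooses a transport plan $\gamma$, which is the law of a pair $(z,z')$ with $z\sim P_n$ and $z'\sim Q$. The Lagrangian of (1) is

$$R_Q(\pi)-\lambda\big(\mathbb E_\gamma|z'-z|^p-r^p\big),\qquad\lambda\ge0.$$

Let $N_C(x)$ be the normal cone of a convex set $C$ at $x$.

**Definition 1.** A triple $(\pi,\gamma,\lambda)$ is $(\mu_0,\mu_1)$-*stationary* if

- (S1) $\ \mathbb E_{\omega\sim\pi}\,\mathrm{dist}\big(-\nabla R_Q(\omega),\,N_\Omega(\omega)\big)^2\le\mu_0^2$;
- (S2) $\ \mathbb E_{\gamma}\,\mathrm{dist}\big(\nabla_z l(\pi,z'),\ \lambda\,\partial_{z'}|z'-z|^p+N_{\mathcal Z}(z')\big)^2\le\mu_1^2$;
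- (S3) $\ \mathbb E_\gamma|z'-z|^p\le r^p$, with equality if $\lambda>0$.

We call the distances in (S1) and (S2) *residuals*. The three conditions say that gradient descent on each model, gradient ascent on each perturbed sample, and the update of the multiplier have nearly come to rest. In the classical regime they imply global optimality.

**Lemma 1.** *Let $p=2$ and let $(\pi,\gamma,\lambda)$ be $(\mu_0,\mu_1)$-stationary. Then*

$$\sup_{W(Q',P_n)\le r}R_{Q'}(\pi)\le R_Q(\pi)+2r\mu_1+2r^2(L-2\lambda)_+ .$$

*If $l$ is convex in $\omega$, then $R_Q(\pi)$ exceeds the value of (1) by at most $\mu_0\,\mathrm{diam}(\Omega)$.*

### 3.2 ALGORITHM

The algorithm moves each sample to a single point. Let $y=(y_1,\dots,y_n)$ denote a perturbed sample, with norm $\|y\|^2=\frac1n\sum_i|y_i|^2$ and the associated inner product. Put

$$y^0=(z_1,\dots,z_n),\qquad Y=\Big\{y\in\mathcal Z^n:\tfrac1n\textstyle\sum_i|y_i-z_i|^p\le r^p\Big\},\qquad f(\omega,y)=\tfrac1n\textstyle\sum_i l(\omega,y_i).$$

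The set $Y$ is compact and convex, and it lies within distance $\rho$ of $y^0$. In this inner product, $\nabla_yf(\omega,y)=(\nabla_zl(\omega,y_i))_{i\le n}$.

#### 3.2.1 LOCAL STEPS

A *particle* is a pair $(\omega,\xi)\in\Omega\times Y$, consisting of a model and the last attack on which it was evaluated. It defines the quadratic

$$F_{\omega,\xi}(y)=f(\omega,\xi)+\langle\nabla_yf(\omega,\xi),y-\xi\rangle+L\|y-\xi\|^2 .$$

An *ensemble* $\Pi$ is a finitely supported distribution of particles, and $F_\Pi=\mathbb E_\Pi F_{\omega,\xi}$. For an *anchor* $u\in Y$, define

$$\Psi(u,\Pi)=\max_{y\in Y}\ \big\{F_\Pi(y)-11L\|y-u\|^2\big\}. \tag{2}$$

This is an upper bound on the penalized risk of the ensemble around $u$. The maximizer is explicit:

$$q(u,\Pi)=\mathrm{proj}_Y\Big(u+\tfrac1{10}(u-\mathbb E_\Pi\xi)+\tfrac1{20L}\mathbb E_\Pi\nabla_yf(\omega,\xi)\Big).$$

This projected ascent step is the joint move of the $Q$-player and the $\lambda$-player. Given $q=q(u,\Pi)$, the $\pi$-player replaces each particle $(\omega,\xi)$ by $(\omega^+,q)$, where $\omega^+=\mathrm{proj}_\Omega(\omega-\nabla_\omega f(\omega,q)/L)$. Call the new ensemble $\Pi^+$, and define the length $\theta$ of the step by

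$$\theta^2=\mathbb E_\Pi\big[|\omega^+-\omega|^2+\|q-\xi\|^2\big].$$

**Lemma 2.** $\Psi(u,\Pi^+)\le\Psi(u,\Pi)-L\theta^2/4$.

#### 3.2.2 MIXING

When local steps stall, the models are stationary against $q$. But $q$ may be held in place only by the artificial pull toward $u$. Moving the anchor to $q$ and repeating gives no monotone potential. Instead, we obtain a second ensemble for the anchor $q$, return to $u$, and mix the two.

**Lemma 3.** *Let $q=q(u,\Pi)$. If $\Psi(u,\Pi)\le v$ and $\Psi(q,\Pi')\le v$, then*

$$\Psi\big(u,\tfrac34\Pi+\tfrac14\Pi'\big)\le v-L\|q-u\|^2 .$$

Two ensembles of the same quality thus give a strictly better one. The gain is governed by $\mu_1$ alone, so the depth of the resulting recursion does not depend on $\mu_0$.

#### 3.2.3 THE RECURSION

Set

$$\theta_0=\frac{\mu_0}{52L},\quad \theta_1=\frac{\mu_1}{52L},\quad \delta=L\theta_1^2,\quad T=\Big\lceil\frac{4\mu_1^2}{\mu_0^2}\Big\rceil,\quad K=\Big\lceil\frac{12L\rho^2}{\delta}\Big\rceil+29,\quad s=\Big\lceil\frac{5G^2}{\mu_1^2}\Big\rceil .$$

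To *thin* an ensemble is to replace it by the uniform distribution on $s$ of its particles, with repetitions allowed. The selection needs no queries and is specified in Appendix B.3.

**Algorithm 1** (Three-player game with gradients only)

1. Let $\Pi_0$ be the point mass at $(\omega_0,y^0)$.
2. Replace $\Pi_0$ by a thinning of LOWER$(K,y^0)$. Repeat until some call halts with a pair $(\Pi^+,q)$.
3. Output the models of a thinning of $\Pi^+$, the plan $\frac1n\sum_i\delta_{(z_i,q_i)}$, and the multiplier of the transport constraint in the problem (2) that produced $q$.

**Subroutine 2** LOWER$(k,u)$

1. If $k=0$, return $\Pi_0$. Otherwise set $\Pi\leftarrow$ LOWER$(k-1,u)$.
2. Repeat $T$ times:
   - Compute $q=q(u,\Pi)$, $\Pi^+$ and $\theta$.
   - If $\theta\le\theta_0$ and $\|q-u\|\le\theta_1$, **halt** all calls with $(\Pi^+,q)$.
   - If $\theta\le\theta_0$ and $\|q-u\|>\theta_1$, return $\frac34\Pi+\frac14\,$LOWER$(k-1,q)$.
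   - Set $\Pi\leftarrow\Pi^+$.
3. Return $\Pi$.

**Theorem 1.** *Under Assumption 1, let $0<\mu_0\le\mu_1$. Algorithm 1 outputs a $(\mu_0,\mu_1)$-stationary triple whose model has size at most $s=\lceil5G^2/\mu_1^2\rceil$. For an absolute constant $C$, the number of queries is at most*

$$n\,s\,2^{C(1+L^2\rho^2/\mu_1^2)}\cdot\frac{LM+\mu_1^2}{\mu_0^2}.$$

Neither $d$ nor $m$ enters the bound. The size of the output does not depend on $\mu_0$, $n$ or $r$.

### 3.3 LOWER BOUND FOR SMALL ENSEMBLES

The size in Theorem 1 cannot be reduced by more than a constant factor.

**Theorem 2.** *There are absolute constants $c>0$ and $D_0$ such that the following holds for all $p\ge1$ and all integers $D\ge D_0$ and $1\le s\le D$. Let $m=D^{78}$, let $\mathcal Z$ be the unit ball of $\mathbb R^m$, and let $P_n=\delta_0$ and $r=1$. Let $\Omega\subset\mathbb R^{2m}$ be the product of two balls given in Appendix C.2.*

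*For every randomized algorithm making at most $2^D-2$ queries, there is a loss satisfying Assumption 1 with $L=G=M=1$ on which the algorithm, with probability at least $1/2$, fails to output a $(cD^{-5},\,c/\sqrt s)$-stationary triple with a model of size at most $s$.*

In the hard game, each player names a number below $2^D$, and a number can be named only once its hidden direction is known. An accurately stationary model beats most of $Q$, however widely $Q$ is spread. Each model in turn attracts the data toward the next number. The attractions of $s$ models average to a force of order at least $1/\sqrt s$. Unless $\mu_1$ tolerates this force, the race runs through all the numbers.

For comparison, finding a point with gradient norm at most $\mu_0$ of an $L$-smooth function with initial gap $M$ takes $\Omega(LM/\mu_0^2)$ queries in high dimension, even for randomized algorithms (Carmon et al., 2020). Applied to losses that do not depend on $z$, this shows that the rate in Theorem 1 is optimal.

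**Corollary 1.** *Let $L=G=M=r=1$, let $\mathcal Z$ be a unit ball, and fix $n$, $s$ and $\mu_1$. As $\mu_0\to0$, the worst-case number of queries needed to find a $(\mu_0,\mu_1)$-stationary triple with at most $s$ models is*

$$\Theta(\mu_0^{-2})\quad\text{if } s\ge5/\mu_1^2,\qquad\qquad 2^{\Omega(\mu_0^{-1/5})}\quad\text{if } s\le c^2/\mu_1^2 .$$

**Remark 1.** Take $s=1$. Algorithm 1 finds a stationary mixture for any fixed $\mu_1$, however small, with polynomially many queries. By Theorem 2, polynomially many further queries cannot in general produce a single model that is part of a $(\mu_0,c)$-stationary triple. This limits every derandomization rule, including any query-efficient implementation of the heuristic of Anonymous (n.d.).

## 4 CONCLUSION

At a fixed attack tolerance, gradient methods reach a stationary point of the Wasserstein DRO game at the rate of ordinary non-convex minimization, for every smooth loss and every radius. In the worst case this is possible exactly when the model may mix on the order of $G^2/\mu_1^2$ parameters. Stochastic models are therefore a computational resource as well as a way to restore the minimax theorem.

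The results have limits. They concern stationarity for the empirical game. The threshold is located up to a constant factor, and the exponent $1/5$ has not been optimized. The factor in Theorem 1 is exponential in $L^2\rho^2/\mu_1^2$, so the algorithm is not a practical one as it stands.

## REFERENCES

Anonymous. Wasserstein distributionally robust optimization: A three-player game framework. Manuscript under double-blind review, n.d.

M. Bernasconi and M. Castiglioni. The complexity of min-max optimization with product constraints. arXiv:2602.04665, 2026.

M. Bernasconi, M. Castiglioni, A. Celli, and A. Hollender. Min-max optimization requires exponentially many queries. arXiv:2605.13806, 2026.

Y. Cai, C. Daskalakis, H. Luo, C.-Y. Wei, and W. Zheng. On tractable Φ-equilibria in non-concave games. arXiv:2403.08171, 2024.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

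X. Cheng, Y. Xie, L. Zhu, and Y. Zhu. Worst-case generation via minimax optimization in Wasserstein space. arXiv:2512.08176, 2025.

C. Daskalakis, S. Skoulakis, and M. Zampetakis. The complexity of constrained min-max optimization. In *STOC*, 2021.

E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.

O. Mangoubi and N. Vishnoi. Greedy adversarial equilibrium: An efficient alternative to nonconvex-nonconcave min-max optimization. In *STOC*, 2021.

D. Ostrovskii, B. Barazandeh, and M. Razaviyayn. Nonconvex-nonconcave min-max optimization with a small maximization domain. arXiv:2110.03950, 2021.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

A. Sinha, H. Namkoong, and J. Duchi. Certifying some distributional robustness with principled adversarial training. In *ICLR*, 2018.

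B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

## A PROOFS IN SECTION 3.1

### A.1 PROOF OF LEMMA 1

Glue $\gamma$ and an optimal plan from $P_n$ to $Q'$ into a triple $(z,z',z'')$. Then $\mathbb E|z''-z'|^2\le4r^2$. The function $\varphi=l(\pi,\cdot)-\lambda|\cdot-z|^2$ satisfies

$$\varphi(z'')\le\varphi(z')+\langle\nabla\varphi(z'),z''-z'\rangle+(L/2-\lambda)|z''-z'|^2 .$$

The inner product is at most the residual in (S2) times $|z''-z'|$. By (S3), $\lambda\mathbb E|z''-z|^2\le\lambda\mathbb E|z'-z|^2$. Taking expectations and applying Cauchy–Schwarz gives the first claim.

If $l$ is convex in $\omega$, then (S1) gives $R_Q(\pi)\le R_Q(\omega')+\mu_0\,\mathrm{diam}(\Omega)$ for all $\omega'\in\Omega$. Since $Q$ is feasible, $\inf_{\omega'}R_Q(\omega')$ is at most the value of (1). □

## B PROOFS IN SECTION 3.2

We use three facts. First, smoothness gives

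$$f(\omega,y)+\tfrac L2\|y-\xi\|^2\le F_{\omega,\xi}(y)\le f(\omega,y)+\tfrac{3L}2\|y-\xi\|^2. \tag{3}$$

In particular, $\Psi(u,\Pi)\ge F_\Pi(u)\ge0$.

Second, the objective in (2) is a quadratic with leading term $-10L\|y\|^2$. Hence, for $q=q(u,\Pi)$ and $y\in Y$,

$$F_\Pi(y)-11L\|y-u\|^2\le\Psi(u,\Pi)-10L\|y-q\|^2. \tag{4}$$

Third, $F_{\Pi'}-F_\Pi$ is affine for any ensemble $\Pi'$. Adding it to (4) and maximizing over $y$ gives

$$\Psi(u,\Pi')\le\Psi(u,\Pi)+F_{\Pi'}(q)-F_\Pi(q)+\frac{\|\nabla F_{\Pi'}(q)-\nabla F_\Pi(q)\|^2}{40L}. \tag{5}$$

### B.1 PROOF OF LEMMA 2

The descent inequality for a projected gradient step, followed by (3), gives

$$F_{\omega^+,q}(q)=f(\omega^+,q)\le f(\omega,q)-\tfrac L2|\omega^+-\omega|^2\le F_{\omega,\xi}(q)-\tfrac L2\big(|\omega^+-\omega|^2+\|q-\xi\|^2\big).$$

Thus $F_{\Pi^+}(q)-F_\Pi(q)\le-L\theta^2/2$. Next,

$$\nabla F_{\omega^+,q}(q)-\nabla F_{\omega,\xi}(q)=\nabla_yf(\omega^+,q)-\nabla_yf(\omega,\xi)-2L(q-\xi)$$

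has norm at most $L|\omega^+-\omega|+3L\|q-\xi\|$. By Cauchy–Schwarz and Jensen's inequality,

$$\|\nabla F_{\Pi^+}(q)-\nabla F_\Pi(q)\|^2\le10L^2\theta^2. \tag{6}$$

Substituting both bounds into (5) proves the lemma. □

### B.2 PROOF OF LEMMA 3

Fix $y\in Y$, and let $a=\|y-q\|$ and $b=\|q-u\|$. By (4),

$$F_\Pi(y)-11L\|y-u\|^2\le v-10La^2 .$$

Since $\Psi(q,\Pi')\le v$, we have $F_{\Pi'}(y)\le v+11La^2$. Also $\|y-u\|^2\ge(a-b)^2$. Therefore

$$F_{\Pi'}(y)-11L\|y-u\|^2\le v+22Lab-11Lb^2 .$$

Averaging with weights $\frac34$ and $\frac14$ bounds the objective of the mixture by

$$v+L\big(-\tfrac{15}2a^2+\tfrac{11}2ab-\tfrac{11}4b^2\big)\le v-\big(\tfrac{11}4-\tfrac{121}{120}\big)Lb^2\le v-Lb^2 .\qquad\square$$

### B.3 PROOF OF THEOREM 1

**Invariant.** Call one execution of step 2 of Algorithm 1 a *phase*. Within a phase, let $v=\Psi(y^0,\Pi_0)+11L\rho^2$. We claim that whenever LOWER$(k,u)$ returns, its output $\Pi$ satisfies

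$$\Psi(u,\Pi)\le v-k\delta. \tag{7}$$

For $k=0$ we have $\Psi(u,\Pi_0)\le\max_YF_{\Pi_0}\le v$, because $Y$ lies within distance $\rho$ of $y^0$.

Let $k\ge1$. The first recursive call gives $\Psi(u,\Pi)\le v-(k-1)\delta$, and by Lemma 2 local steps preserve this bound. If the call returns a mixture, Lemma 3 and the induction hypothesis give a further decrease of at least $L\theta_1^2=\delta$. Otherwise all $T$ steps had $\theta>\theta_0$, and Lemma 2 gives a decrease of at least $TL\theta_0^2/4\ge\delta$. This proves (7).

**Thinning between phases.** Let $\Pi$ be the output of LOWER$(K,y^0)$ and let $q=q(y^0,\Pi)$. Every particle satisfies $\|\nabla F_{\omega,\xi}(q)\|\le G+4L\rho$. Let $\Pi'$ be the empirical distribution of $s$ independent draws from $\Pi$. The terms added to $\Psi(y^0,\Pi)$ in (5) then have expectation at most

$$\frac{(G+4L\rho)^2}{40Ls}\le\frac{\mu_1^2}{100L}+L\rho^2\le28\delta+L\rho^2 .$$

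Choose draws for which these terms do not exceed their expectation. They consist of a linear function and a squared norm of the sample average. So the method of conditional expectations finds such draws deterministically from stored values.

By (7), each completed phase lowers $\Psi(y^0,\Pi_0)$ by at least $K\delta-12L\rho^2-28\delta\ge\delta$. By (3), the initial value is at most $\max_Yf(\omega_0,\cdot)\le M$, and the value is never negative. Hence some call halts within $1+M/\delta$ phases.

**Stationarity.** Suppose that a call with anchor $u$ and current ensemble $\Pi$ halts with $(\Pi^+,q)$. Let $\pi^+$ be the distribution of the models in $\Pi^+$. By the definition of the projection,

$$-\nabla_\omega f(\omega,q)-L(\omega^+-\omega)\in N_\Omega(\omega^+).$$

So the residual of $\omega^+$ against $q$ is at most $2L|\omega^+-\omega|$. The mean square of this bound is at most $(2L\theta_0)^2=(\mu_0/26)^2$.

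Optimality in (2) gives $\nu:=\nabla F_\Pi(q)-22L(q-u)\in N_Y(q)$. Since $\nabla F_{\Pi^+}(q)=\nabla_yf(\pi^+,q)$, inequality (6) gives

$$\|\nabla_yf(\pi^+,q)-\nu\|\le4L\theta_0+22L\theta_1\le\mu_1/2 .$$

The point $y^0\in\mathcal Z^n$ satisfies the transport constraint strictly. By the normal cone calculus (Rockafellar, 1970, Corollaries 23.7.1 and 23.8.1), there is $\lambda\ge0$ satisfying (S3) such that

$$\nu_i\in\lambda\,\partial_{q_i}|q_i-z_i|^p+N_{\mathcal Z}(q_i)\quad\text{for all } i .$$

Now let $\pi$ be the empirical distribution of $s$ independent draws from $\pi^+$. The quantity

$$\frac{\mathbb E_\pi(2L|\omega^+-\omega|)^2}{\mu_0^2}+\frac{4\,\|\nabla_yf(\pi,q)-\nabla_yf(\pi^+,q)\|^2}{\mu_1^2}$$

has expectation at most $26^{-2}+4G^2/(s\mu_1^2)<1$. Choose the draws as before, so that it is at most $1$. The first term gives (S1). The second gives $\|\nabla_yf(\pi,q)-\nu\|\le\mu_1$, and hence (S2).

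**Cost.** A phase has at most $2^{K-k}$ calls at level $k\ge1$. Each takes at most $T$ local steps on at most $s2^{k-1}$ particles, and a step costs $2n$ queries per particle. The total is at most $n+(1+M/\delta)K2^KsTn$. Since $T\le5\mu_1^2/\mu_0^2$ and $\delta=\mu_1^2/(52^2L)$, the stated bound follows. □

## C PROOFS IN SECTION 3.3

Let $N=2^D-1$. We use an absolute constant $C_0\ge1$ from Lemma C.2 and set $\Lambda=1000\,C_0$. Throughout, $D$ is sufficiently large in terms of $\Lambda$. We work with a ball $\mathcal Z$ of radius $\Lambda$ and rescale at the end.

### C.1 SMOOTH RANDOM INDICES

Given $t\in\mathbb R^N$ and a threshold $\tau>0$, define the *amplitudes* $\alpha_k=(t_k-\tau)_+$. Draw independent Poisson variables with means $\alpha_k^2$. The *index* $I$ is the largest $k$ whose variable is nonzero, or $0$ if there is none. Then

$$\mathbb P(I\ge k)\le\sum_{j\ge k}\alpha_j^2\qquad(k\ge1). \tag{8}$$

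**Lemma C.1.** *For $g:\{0,\dots,N\}\to[-1,1]$, the function $\Phi(t)=\mathbb E\,g(I)$ is $C^1$, with*

$$\partial_k\Phi=2\alpha_k\,\mathbb E\big[g(I\vee k)-g(I)\big]. \tag{9}$$

*Moreover $|\nabla\Phi|\le4$, and the Hessian has norm at most $12$ off the hyperplanes $t_k=\tau$.*

*Proof.* Let $H_k=\mathbb P(I<k)$. Since $H_{k+1}=H_ke^{\alpha_k^2}$, we have $\sum_k\alpha_k^2H_k\le\sum_k(H_{k+1}-H_k)\le1$.

Differentiating an expectation in the mean of a Poisson variable gives the expected effect of adding one to that variable. This yields (9). Hence $|\partial_k\Phi|\le4\alpha_kH_k$ and $|\nabla\Phi|\le4$.

Applying the rule twice, the second derivative in the $j$-th and $k$-th means, for $j\le k$, equals $-\mathbb E[g(I\vee j)-g(I)]$. Its absolute value is at most $2H_j\le2\sqrt{H_jH_k}$. So the second derivative of $\Phi$ along a unit vector $e$ is bounded in absolute value by

$$4\sum_kH_ke_k^2+8\Big(\sum_k\alpha_k\sqrt{H_k}\,|e_k|\Big)^2\le12 .\qquad\square$$

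### C.2 THE LOSS

**Hidden directions.** Call unit vectors $v_1,\dots,v_N\in\mathbb R^m$ *nearly orthogonal* if $|\langle v_j,v_k\rangle|\le D^{-38}$ for $j\ne k$. In that case Gershgorin's theorem gives

$$\sum_{k\in S}\langle v_k,e\rangle^2\le2|e|^2\qquad\text{for all } e\in\mathbb R^m\text{ and }|S|\le D^{38}. \tag{10}$$

Consequently, at most $2|e|^2/\tau^2$ indices satisfy $|\langle v_k,e\rangle|\ge\tau$, provided that this number is at most $D^{38}-1$.

**Comparing numbers.** For $i,j\in\{0,\dots,N\}$, let

$$h(i,j)=\tfrac1D\,\#\{0\le\ell<D:\lfloor i/2^\ell\rfloor<\lfloor j/2^\ell\rfloor\}.$$

This function is nonincreasing in $i$ and nondecreasing in $j$. If $i\ge j$, put $\sigma(i,j)=0$. If $i<j$, let $\ell$ be the highest bit in which $i$ and $j$ differ, and put $\sigma(i,j)=2^\ell\lfloor j/2^\ell\rfloor$. We need two properties.

- **(P1)** If $i<j$, then $i<\sigma(i,j)\le j$ and $h(\sigma(i,j),j)\le h(i,j)-1/D$. Indeed $h(i,j)=(\ell+1)/D$, while $\sigma(i,j)$ agrees with $j$ in bit $\ell$ and all higher bits.
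- **(P2)** For fixed $t$, the pairs with $i<t\le j$ give at most $D$ values of $\sigma$. Indeed, for such pairs $\sigma(i,j)=2^{\ell+1}\lfloor t/2^{\ell+1}\rfloor+2^\ell$.

**The game.** A model is a pair $\omega=(x,w)$ of vectors in $\mathbb R^m$ with $|x|\le\Lambda D^2$ and $|w|\le\Lambda$. This defines $\Omega$. A data point is $z\in\mathbb R^m$ with $|z|\le\Lambda$. For $1\le k\le N$, define the *coordinates* $x_k=\langle v_k,x\rangle$, $w_k=\langle v_k,w\rangle$ and $z_k=\langle v_k,z\rangle$. They determine three independent indices:

| vector | threshold | amplitudes | index |
|---|---|---|---|
| $x$ | $\tau_1=D^{-6}$ | $\alpha_k$ | $A$ |
| $w$ | $\tau_2=D^{-14}$ | $\beta_k$ | $B$ |
| $z$ | $\tau_3=D^{-16}$ | $\zeta_k$ | $J$ |

Set $x_0=0$, $w_0=1+\tau_2$ and $\beta_0=1$. With $\eta_1=\Lambda^{-2}D^{-4}$, $\eta_2=\Lambda^{-4}D^{-5}$ and $\eta_3=\Lambda^{-1}$, define

$$
\begin{aligned}
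l(\omega,z)={}&\mathbb E\big[\mathbf 1\{J>B\}+h(A,J)-\eta_1x_{\sigma(A,J)}\big]\\
&+\frac{\eta_2}2\sum_{k=1}^N(x_k-\tau_1-w_k)_+^2-\frac{\eta_3}2\sum_{k=0}^{N-1}(w_k-\tau_2-z_{k+1})_+^2 .
\end{aligned}\tag{11}
$$

Partial derivatives such as $\partial l/\partial x_k$ treat the coordinates as free variables.

**Locality.** At a given point, let $S_0$ be the set of $k\ge1$ with $\max(|x_k|,|w_k|,|z_k|)\ge\tau_3/2$. Near that point, the following hold:

- all three indices lie in $S_0\cup\{0\}$;
- the $k$-th term of the first sum vanishes unless $k\in S_0$;
- the $k$-th term of the second sum vanishes unless $k=0$, $k\in S_0$ or $k+1\in S_0$.

So $l$ locally involves only the coordinates in

$$S=\Big(\{1\}\cup S_0\cup(S_0\pm1)\cup\{\sigma(i,j):i<j,\ j\in S_0\}\Big)\cap\{1,\dots,N\}. \tag{12}$$

**Lemma C.2.** *There is an absolute constant $C_0$, independent of $\Lambda\ge1$, such that for nearly orthogonal directions and large $D$:*

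*(a) $|l|\le C_0\Lambda$, $|\nabla l|\le C_0$, and $\nabla l$ is $C_0$-Lipschitz;*

*(b) $|\langle v_k,\nabla_xl\rangle-\partial l/\partial x_k|\le\tau_3$ for every $k$, and likewise for $w$ and $z$.*

*Proof.* By (10), $|S_0|\le24\Lambda^2D^{36}$. Hence $|S|\le(D+3)|S_0|+1\le D^{38}$.

We first bound derivatives in the coordinates. The expectation in (11) is trilinear in the laws of $A$, $B$ and $J$. Its kernel is bounded by $3$, since $\eta_1|x_k|\le1$. The kernel is affine in the coordinates, with derivative at most $\eta_1$ along any unit vector. By Lemma C.1, the first and second derivatives of each law along a unit vector have $\ell_1$ norm at most $4$ and $12$. By the product rule, the gradient and Hessian of the expectation are bounded by absolute constants.

By (10), the vectors of positive parts in the two sums have norms at most $3\Lambda D^2$ and $4\Lambda$. So the weighted sums contribute $O(\Lambda)$ to the value and $O(1)$ to the gradient and Hessian.

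By (10), the map from $(x,w,z)$ to the coordinates in $S$ has norm at most $\sqrt2$. The bounds therefore carry over to $(x,w,z)$. Since $l$ is $C^1$ and smooth off finitely many hyperplanes, (a) follows.

For (b), write $\nabla_xl=\sum_{j\in S}(\partial l/\partial x_j)v_j$. The terms with $j\ne k$ contribute at most $D^{-38}\sqrt{|S|}\,C_0\le\tau_3$ to the inner product with $v_k$. □

### C.3 STATIONARY TRIPLES REACH THE LAST DIRECTION

Let $P_n=\delta_0$ and $r=\Lambda$. If $\lambda>0$, then (S3) puts $Q$ on the boundary sphere, where $\partial|z|^p\subseteq N_{\mathcal Z}(z)$. So for every $\lambda$, the residual in (S2) is at least the distance from $\nabla_zl(\pi,z)$ to $N_{\mathcal Z}(z)$.

For a point $x$ in a ball of radius $\varrho$ and a vector $g$ with $|g|\le C_0$, the distance from $g$ to the normal cone equals $|g-\kappa x|$ for some $0\le\kappa\le C_0/\varrho$. We call $g-\kappa x$ the *residual vector*. Thus $\kappa\le0.001$ for the blocks $w$ and $z$, and $\kappa\le0.001/D^2$ for the block $x$. Lemma C.2(b) remains valid after averaging over $Q$ or $\pi$.

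**Lemma C.3.** *Let the directions be nearly orthogonal, and let $Q$ be any distribution on $\mathcal Z$. If a model $\omega$ has residual less than $\eta_2/3$ against $Q$, then $\mathbb P(J>B\mid\omega)\le0.11$, where $z\sim Q$.*

*Proof.* All probabilities are conditional on $\omega$. Let $t\ge0$ be the least integer with $\mathbb P(J>t)\le0.1$. If $t=0$ we are done. Assume $t\ge1$, so that $\mathbb P(J\ge t)>0.1$.

*Step 1: $\mathbb P(A\ge t)\ge1/2$.* Suppose not. Then $\mathbb P(A<t\le J)>1/20$. By (P2), some $k\ge1$ has $\mathbb P(\sigma(A,J)=k)\ge1/(20D)$. By (P1) and the monotonicity of $h$,

$$\mathbb E\big[h(A,J)-h(A\vee k,J)\big]\ge\frac1{20D^2}.$$

Replacing $A$ by $A\vee k$ changes $\eta_1x_{\sigma(A,J)}$ by at most $2/(\Lambda D^2)\le1/(40D^2)$. Also $(x_k-\tau_1-w_k)_+\le\alpha_k+\Lambda$. So (9) gives

$$-\frac{\partial R_Q}{\partial x_k}\ge\frac{\alpha_k}{20D^2}+\frac{\eta_1}{20D}-\eta_2(\alpha_k+\Lambda).$$

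We have $x_k\le\alpha_k+\tau_1$ and $\eta_1/D=\Lambda^2\eta_2$. Hence the inner product of $v_k$ with the residual vector of $x$ is at least

$$\alpha_k\Big(\frac1{20D^2}-\eta_2-\kappa\Big)+\eta_2\Big(\frac{\Lambda^2}{20}-\Lambda\Big)-\tau_1-\tau_3\ \ge\ \eta_2 .$$

This contradicts the hypothesis.

*Step 2.* Let $U=\{k\ge t:\alpha_k>0\}$. By Step 1 and (8), $\sum_{k\in U}\alpha_k^2\ge1/2$. By (10), $|U|\le2\Lambda^2D^{16}$.

Suppose that $\mathbb P(J>B)>0.11$. For $k\in U$ we have $\mathbb P(J>B\vee k)\le0.1$. The last sum in (11) contributes a nonnegative amount to $-\partial R_Q/\partial w_k$. Hence

$$-\frac{\partial R_Q}{\partial w_k}\ge0.02\,\beta_k+\eta_2(\alpha_k-w_k).$$

Since $w_k\le\beta_k+\tau_2$ and $\eta_2+\kappa\le0.02$, the inner product of $v_k$ with the residual vector of $w$ is at least $\eta_2\alpha_k-2\tau_2$. By (10), that vector has norm at least

$$\frac1{\sqrt2}\Big(\frac{\eta_2}{\sqrt2}-2\tau_2\sqrt{|U|}\Big)\ge\frac{\eta_2}2-2\Lambda D^{-6}\ge\frac{\eta_2}3 .$$

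This again contradicts the hypothesis. □

**Lemma C.4.** *Let the directions be nearly orthogonal and let $s\le D$. In every $\big(\eta_2/30,\ \eta_3/(5\sqrt s)\big)$-stationary triple with a model of size at most $s$, some atom of the model has $\beta_N>0$.*

*Proof.* Write $\pi=\sum_{i\le s}\pi_i\delta_{\omega_i}$, and let $\beta_{ik}$ be the amplitudes of the $w$-block of $\omega_i$. Suppose that $\beta_{iN}=0$ for all $i$. Draw $\omega\sim\pi$ and $z\sim Q$ independently.

By (S1) and Markov's inequality, the models with residual at least $\eta_2/3$ have total mass at most $0.01$. Lemma C.3 then gives $\mathbb P(J>B)\le0.12$. Hence the set

$$E=\{z:\mathbb P(J>B\mid z)\le0.24\}$$

has $Q(E)\ge1/2$.

Let $t$ be the least integer with $\mathbb P(B\le t)\ge1/2$, so that also $\mathbb P(B\ge t)\ge1/2$. Put $\bar\beta_k=\sum_i\pi_i\beta_{ik}$ and $U=\{k\ge t:\bar\beta_k>0\}$. Then $N\notin U$, and by (10),

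$$|U|\le1+2s\Lambda^2/\tau_2^2\le3\Lambda^2D^{29}.$$

Let $P_i=\mathbb P(B\ge t\mid\omega_i)$. We have $P_i^2\le P_i\le\sum_{k\ge t}\beta_{ik}^2$, by (8) if $t\ge1$ and because $\beta_{i0}=1$ if $t=0$. Amplitudes are nonnegative, so

$$\sum_{k\in U}\bar\beta_k^2\ge\sum_i\pi_i^2\sum_{k\ge t}\beta_{ik}^2\ge\sum_i\pi_i^2P_i^2\ge\frac1s\Big(\sum_i\pi_iP_i\Big)^2\ge\frac1{4s}. \tag{13}$$

Fix $z\in E$ and $k\in U$, and consider replacing $J$ by $J\vee(k+1)$ in (11). The probability of $\{J>B\}$ rises by at least $0.5-0.24$. The term $h(A,J)$ does not decrease. The term $\eta_1x_{\sigma(A,J)}$ changes by at most $0.01$. Moreover,

$$(w_k-\tau_2-z_{k+1})_+\ge\beta_k-(z_{k+1})_+ .$$

So (9) gives

$$\frac{\partial l(\pi,z)}{\partial z_{k+1}}\ge\tfrac12\zeta_{k+1}+\eta_3\big(\bar\beta_k-(z_{k+1})_+\big).$$

Since $(z_{k+1})_+\le\zeta_{k+1}+\tau_3$ and $\eta_3+\kappa\le1/2$, the inner product of $v_{k+1}$ with the residual vector of $z$ is at least $\eta_3\bar\beta_k-2\tau_3$. By (10), (13) and $s\le D$, that vector has norm at least

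$$\frac1{\sqrt2}\Big(\frac{\eta_3}{2\sqrt s}-2\tau_3\sqrt{|U|}\Big)\ge\frac{\eta_3}{2\sqrt{2s}}-3\Lambda D^{-3/2}\ge\frac{\eta_3}{3\sqrt s}.$$

As $Q(E)\ge1/2$, the left side of (S2) is at least $\eta_3^2/(18s)$. This exceeds $\eta_3^2/(25s)$, a contradiction. □

### C.4 PROOF OF THEOREM 2

Draw $v_1,\dots,v_N$ independently and uniformly from $\{\pm m^{-1/2}\}^m$. For a fixed vector $e$, Hoeffding's inequality gives

$$\mathbb P\big(|\langle v_k,e\rangle|\ge\tau\big)\le2\exp\big(-m\tau^2/(2|e|^2)\big).$$

With $m=D^{78}$, the directions are nearly orthogonal except with probability $2N^2e^{-D^2/2}\le0.01$. For $|e|\le\Lambda D^2$, we also have

$$\mathbb P\big(|\langle v_k,e\rangle|\ge\tau_3/2\big)\le2e^{-D^2}. \tag{14}$$

Let $l^{(t)}$ be the function (11) with $v_k$ replaced by $0$ for all $k>t$. If a point has $S_0\subseteq\{1,\dots,t-1\}$, then $S\subseteq\{1,\dots,t\}$ by (12) and (P1). In that case $l=l^{(t)}$ near the point.

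Consider an algorithm with at most $N-1$ queries, and a simulated run in which its $t$-th query is answered by $l^{(t)}$. In this run, the $t$-th query is independent of $v_t,\dots,v_N$, and the output is independent of $v_N$. We treat an output with more than $s$ atoms as a failure. By (14) and a union bound, both of the following hold except with probability $2(3N^2+D)e^{-D^2}\le0.01$:

- for every $t$, the $t$-th query has $S_0\subseteq\{1,\dots,t-1\}$;
- if the output has at most $s$ atoms, all of them have $\beta_N=0$.

On this event, induction on $t$ shows that the simulated run coincides with the run on $l$. If the directions are also nearly orthogonal, the algorithm fails by Lemma C.4. Averaging over the directions, there is a nearly orthogonal choice on which it fails with probability at least $1/2$.

Finally, replace $l$ by

$$\tilde l(\omega,z)=\frac{l(\omega,\Lambda z)+C_0\Lambda}{2C_0\Lambda^2},\qquad|z|\le1,$$

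and take $r=1$. By Lemma C.2(a), $\tilde l$ takes values in $[0,1]$ and satisfies Assumption 1 with $L=G=M=1$. The rescaling multiplies the residuals by absolute constants. So the tolerances in Lemma C.4 become at least $cD^{-5}$ and $c/\sqrt s$ for an absolute constant $c>0$. □
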